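\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,physics,stmaryrd}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mI}{\mathbb{I}}
\newcommand{\mJ}{\mathbb{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vnop}{\varoast}
\newcommand{\cnop}{\boxast}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\qdimn}{qdim}

\title{Quantum Message Passing on Trees for Central Pure-State Channels over Arbitrary Finite Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

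\begin{abstract}
We extend quantum message passing on tree factor graphs to arbitrary finite groups. The channels are the central pure-state channels (PSCs), meaning group-covariant PSCs whose overlaps form a class function, and the factors are arbitrary subgroup or coset constraints. For abelian groups, this includes every channel and factor in the closure theorem of Mandal and Pfister. We prove that every message is a heralded mixture of projectively twisted central PSCs on cosets. Its quantum part therefore has dimension at most the size of the edge alphabet.

For uniformly distributed codewords, two passes over the tree give a measurement that is optimal both for the block and for every symbol. When alphabet sizes and degrees are bounded, a tree with $n$ vertices is decoded to within $\delta$ of these optima by a circuit of size $n\operatorname{polylog}(n/\delta)$ and depth $\operatorname{polylog}(n/\delta)$.

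We also prove two converses for exact messages. On every non-abelian group, the check factor $h=g_1g_2$, which is then not a coset constraint, can force exponential quantum dimension. The same growth occurs with subgroup constraints alone for any class of covariant PSCs that strictly contains the central ones and is closed under equality factors, pullbacks, and convex combinations of Gram matrices.
\end{abstract}

\section{Introduction}

Message passing on a tree is efficient because a whole subtree can be summarized by an object whose size depends only on the alphabet of one edge. For classical channels, the summary is a likelihood vector, and the algebraic structure of the alphabet plays no role. In particular, group codes have trellis descriptions and trellis decoders whether or not the group is abelian~\cite{FT}.

For classical-quantum (CQ) channels, the existence of a small summary depends on the channel. Belief propagation with quantum messages (BPQM), introduced by Renes~\cite{Renes} and studied further in~\cite{RSGP,PR22}, provides one for binary linear codes on pure-state channels (PSCs). There the outputs of a subtree compress, without loss, into one qubit and a classical herald.

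Piveteau and Renes proved that BPQM gives bit-optimal and block-optimal decoding for binary tree codes~\cite{PR22}. They later treated general binary linear constraints, and decoded an $[n,k]$ code with at most $s$ trellis states per section in $O(nks^4)$ operations~\cite{PR25}. Mandal and Pfister passed to $q$-ary alphabets~\cite{MPq} and then to finite abelian groups~\cite{MP}. The main theorem of~\cite{MP} says that heralded mixtures of covariant PSCs are closed under check, equality, homomorphism, marginalization, and automorphism factors on trees. Its prime-alphabet case has since been used to prove vanishing block-error probability for random LDPC codes~\cite{MPRP}. These closure results all rely on one-dimensional characters. For non-abelian groups, much is known about discriminating a single orbit of states~\cite{EMV,KGDS,ZCCL} and about identifying a coset from oracle queries~\cite{CP}, but we know of no closure theorem.

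In this work, we prove such a theorem for all finite groups. We call a covariant PSC \emph{central} if the overlap $\braket{\psi_1}{\psi_g}$ depends only on the conjugacy class of $g$. On an abelian group, this is automatic. On a general group, examples include all equiangular ensembles with a common real overlap, and the states obtained by applying a representation to half of a maximally entangled pair. Superpositions of the latter over irreducible representations are the optimal probe states of~\cite{CDS}. Two effects appear that are absent in the abelian theory: a herald can confine the input to a coset of a non-normal subgroup, and the remaining pure states can carry a projective representation. We show that a message class allowing these two effects is closed.

The paper makes three contributions. First, Theorem~\ref{thm:closure} proves closure for central PSCs and arbitrary coset constraints on trees, with explicit eigen list updates. It contains the theorem of~\cite{MP} as its abelian case. Second, Theorems~\ref{thm:decoder} and~\ref{thm:circuit} turn the construction into a two-pass decoder that is optimal for the block and for all symbols under the uniform prior. For bounded alphabets and degrees, it has approximate implementations of near-linear size and polylogarithmic depth. Even for binary trellises of bounded size, this replaces the factor $k$ in~\cite{PR25} by a polylogarithmic factor, although we do not track the dependence on the trellis size. Third, Theorems~\ref{thm:check} and~\ref{thm:maximal} show that neither hypothesis can be dropped. The non-abelian check factor forces exact messages of exponential dimension. So does every enlargement of the central class of covariant PSCs that is closed under equality factors, pullbacks, and convex combinations of Gram matrices.

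Section~\ref{sec:background} defines the channels and the message class. Section~\ref{sec:mp} gives the local rules and the closure theorem. Section~\ref{sec:decoding} treats decoding, and Section~\ref{sec:limits} proves the converses. The appendices illustrate the two new effects.

\section{Background}\label{sec:background}

\subsection{Notation}
All groups are finite, with identity $1$, and all Hilbert spaces are finite-dimensional. For a finite set $S$, the space $\C^S$ has orthonormal basis $\{\ket{s}\}_{s\in S}$. We write $\mI$ for the identity matrix and $\mJ$ for the all-one matrix. The operator, Hilbert--Schmidt, and trace norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$. The symbol $\propto$ means equality up to a nonzero scalar.

\subsection{Cosets and Twisted Group Algebras}
A \emph{coset} in a group $G$ is a set $S=Ka$, where $K$ is a subgroup. It determines $K=SS^{-1}$. Direct products, homomorphic images, and nonempty intersections of cosets are cosets. The nonempty fibers of a homomorphism restricted to a coset all have the same size.

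\begin{defn}
A \emph{twist} on $S=Ka$ is a family $L=\{L_k\}_{k\in K}$ of unitaries on $\C^S$ such that
\[
L_k\ket{s}\propto\ket{ks},\qquad L_kL_l\propto L_{kl}.
\]
It is \emph{plain} if $L_k\ket{s}=\ket{ks}$. We write $\cA(L)=\spn\{L_k\}$, and $\cZ(L)$ for the center of this algebra. A matrix on $\C^S$ is \emph{central} if it is positive semidefinite and belongs to $\cZ(L)$ for some twist $L$.
\end{defn}

We have $L_1\propto\mI$ and $L_k^\dagger\propto L_{k^{-1}}$. Thus $\cA(L)$ is a unital $*$-algebra, namely a twisted group algebra of $K$ in its regular representation. Each of its elements has constant diagonal. If $\pi$ runs over its irreducible representations, of dimensions $d_\pi$, then its minimal central projections $E_\pi$ have rank $d_\pi^2$.

Rescaling the $L_k$ so that $L_k\ket{a}=\ket{ka}$ leaves $\cA(L)$ unchanged. After this rescaling, $L$ is determined by the cocycle $\alpha$ in $L_kL_l=\alpha(k,l)L_{kl}$. Conjugation by a diagonal unitary changes $\alpha$ by an arbitrary normalized coboundary. Since $H^2(K,U(1))$ is finite, a coset has only finitely many twists up to these two operations.

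\subsection{Quantum Preliminaries}
A CQ channel maps each input $x$ to a density matrix $W(x)$. Two channels are \emph{isometrically equivalent} if an isometry, defined on the span of the output supports, carries one to the other. A PSC has outputs $\ketbra{\psi_x}$ and Gram matrix $\Gamma_{x,x'}=\braket{\psi_x}{\psi_{x'}}$. Families of vectors with equal Gram matrices differ by an isometry, so each PSC is equivalent to its \emph{canonical form} $x\mapsto\sqrt{\Gamma}\ket{x}$.

A PSC on $G$ is \emph{covariant} if $\ket{\psi_g}=U_g\ket{\psi_1}$ for a unitary representation $U$. In that case, $\Gamma_{g,g'}=\gamma(g^{-1}g')$, where $\gamma(g)=\braket{\psi_1}{\psi_g}$ is the \emph{Gram function}.

\begin{defn}
A covariant PSC is \emph{central} if its Gram function is constant on conjugacy classes. A PSC whose input alphabet is a coset is \emph{twisted central} if its Gram matrix is central.
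\end{defn}

A central PSC is the same thing as a PSC on $G$ whose Gram matrix is central for the plain twist. The Gram matrix of a twisted central PSC on $Ka$ has the form $\Gamma=\sum_\pi\lambda_\pi E_\pi$. Following~\cite{MP}, we call $(\lambda_\pi)$ its \emph{eigen list}. Its \emph{normalized eigen list} is the probability distribution
\[
\mu_\pi=d_\pi^2\lambda_\pi/|K|.
\]

\subsection{Pretty Good Measurement on Twisted Central PSCs}
Measuring the canonical states in the standard basis realizes the pretty good measurement. This measurement is known to be optimal for an orbit of pure states~\cite{EMV}. Centrality makes it optimal also for every homomorphic image of the input. The proof uses the usual dual certificate~\cite{YKL}.

\begin{lem}\label{lem:pgm}
Let $\Gamma$ be the Gram matrix of a twisted central PSC on $S\subseteq G$, let $s$ be uniform on $S$, and let $\phi$ be a homomorphism on $G$. Measuring $\sqrt\Gamma\ket{s}$ in the standard basis and applying $\phi$ to the outcome maximizes the probability of guessing $\phi(s)$.
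\end{lem}
\begin{proof}
Write $A=\sqrt\Gamma=\sum_ka_kL_k\in\cZ(L)$, and let $P_h$ project onto the fiber of $\phi$ over $h$. The matrix
\[
D=\sum_hP_hAP_h=\sum_{k\in K\cap\ker\phi}a_kL_k
\]
is positive semidefinite and commutes with each $P_h$. It also commutes with $A$, because it lies in $\cA(L)$. For $\eta>0$ and $D_\eta=D+\eta\mI$, we have
\[
\big\|A^{1/2}D_\eta^{-1/2}P_h\big\|^2=\big\|D_\eta^{-1}P_hAP_h\big\|=\big\|D_\eta^{-1}DP_h\big\|\le1.
\]
Hence $A^{1/2}P_hA^{1/2}\le D_\eta$. Letting $\eta\to0$ and conjugating by $A^{1/2}$ gives $AP_hA\le AD$. The success probability of any measurement $\{M_h\}$ therefore satisfies
\[
\frac1{|S|}\sum_h\Tr(M_hAP_hA)\le\frac{\Tr(AD)}{|S|},
\]
and $M_h=P_h$ gives equality.
\end{proof}

\subsection{Heralded Mixtures of Twisted Central PSCs}
\begin{defn}
The class $\cM(G)$ consists of the CQ channels whose input alphabet is a coset $T\subseteq G$ and which are isometrically equivalent to
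\begin{equation}\label{eq:mixture}
W(g)=\bigoplus_{y}w_y\,\mathbf 1\{g\in S_y\}\,\ketbra{\psi^y_g}.
\end{equation}
Here the herald $y$ ranges over a finite set, $\psi^y$ is a twisted central PSC on a coset $S_y\subseteq T$, and the weights $w_y\ge0$ satisfy $\sum_{y:g\in S_y}w_y=1$ for all $g\in T$.
\end{defn}

Such a channel needs only a classical register and a quantum register $\C^G$. For a uniform input, the herald $y$ has probability $p_y=w_y|S_y|/|T|$, and the input is then uniform on $S_y$. Let $\mu^y$ be the normalized eigen list of $\psi^y$. The average state of this component has eigenvalues $\mu^y_\pi/d_\pi^2$ with multiplicities $d_\pi^2$. Together with Lemma~\ref{lem:pgm}, this gives the symmetric Holevo information and the optimal success probability:
\[
I(W)=\sum_yp_y\Big(\log\frac{|T|}{|S_y|}+\sum_\pi\mu^y_\pi\log\frac{d_\pi^2}{\mu^y_\pi}\Big),\qquad
P_{\rm suc}(W)=\sum_y\frac{p_y}{|S_y|}\Big(\sum_\pi d_\pi\sqrt{\mu^y_\pi}\Big)^2.
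\]

\section{Message Passing on Factor Graphs}\label{sec:mp}

A \emph{tree factor graph} is a finite tree in which each edge $e$ carries a variable in a group $G_e$. Each leaf $\ell$ carries a CQ channel $W_\ell$, and the variable $c_\ell$ on its edge ranges over the input alphabet of $W_\ell$, which is a coset. Every other vertex carries a \emph{group factor}: it requires the tuple of incident variables to lie in a given coset of the product of their alphabets.

Equality constraints and graphs of homomorphisms are subgroups. Hence equality, homomorphism, marginalization, and automorphism factors are group factors, in whichever direction they are traversed. The check factor $h=g_1g_2$ is a group factor exactly when $G$ is abelian.

For a directed edge $e$, let $C_e$ be the set of valid assignments to $e$ and to all edges behind it. We assume that the graph has a valid assignment, so $C_e$ is a coset. The nonempty fibers $C_e(g)=\{c\in C_e:c_e=g\}$ have a common size $m_e$. The \emph{message} on $e$ is the induced channel
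\begin{equation}\label{eq:message}
W_e(g)=\frac1{m_e}\sum_{c\in C_e(g)}\ \bigotimes_{\ell\text{ behind }e}W_\ell(c_\ell),
\end{equation}
defined on the coset of values $g$ for which $C_e(g)\neq\emptyset$. Because fibers have equal sizes, this agrees with the factor-by-factor averaging of~\cite{MP}.

A group factor acts in two steps. It restricts the product of the incoming channels to a coset, and it then applies a homomorphism onto the outgoing variable. We treat these steps in turn.

\subsection{Quantum Message Passing for Restriction and Equality Factors}
\begin{lem}\label{lem:restrict}
The all-one matrix on a coset is central. Tensor products of central matrices are central. If $\Gamma$ is central on $S$ and $S'\subseteq S$ is a coset, then the principal submatrix $\Gamma'$ on $S'$ is central. In the last two cases, the new twist depends only on the cosets and the given twists.
\end{lem}
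\begin{proof}
For the plain twist, $\mJ=\sum_kL_k$ commutes with every $L_k$. For tensor products, use the twist $\{L_k\otimes L'_{k'}\}$.

Now let $\Gamma=\sum_{k\in K}a_kL_k$ and $K'=S'S'^{-1}$. For $k\in K'$, the unitary $L_k$ commutes with the projection onto $\C^{S'}$, and the restrictions $L'_k$ form a twist on $S'$. For $k\notin K'$, the sets $kS'$ and $S'$ are disjoint. Thus $\Gamma'=\sum_{k\in K'}a_kL'_k$. It commutes with each $L'_k$ because both $\Gamma$ and the projection commute with $L_k$. Positivity is preserved in all cases.
\end{proof}

To find the eigen list after restriction, take $X\in\spn\{L_k:k\in K'\}$ with restriction $X'$. The matrices $\Gamma X$ and $\Gamma'X'$ have the same constant diagonal. Choosing $X'=E_\tau$ gives
\begin{equation}\label{eq:restrict}
\mu'_\tau=\sum_\pi\mu_\pi\,\frac{m_{\pi\tau}\,d_\tau}{d_\pi},
\end{equation}
where $m_{\pi\tau}$ is the multiplicity of $\tau$ in the restriction of $\pi$.

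The equality factor $(W_1\vnop W_2)(g)=W_1(g)\otimes W_2(g)$ is a restriction to the diagonal. For two central PSCs, \eqref{eq:restrict} becomes
\[
\mu^{\vnop}_\tau=\sum_{\pi,\pi'}\mu^{(1)}_\pi\mu^{(2)}_{\pi'}\,\frac{m_{\pi\otimes\pi',\tau}\,d_\tau}{d_\pi d_{\pi'}}.
\]
On an abelian group, this is the convolution rule of~\cite{MP}.

\subsection{Quantum Message Passing for Homomorphism Factors}
Averaging over the kernel of a homomorphism produces mixed states. The next lemma splits them into pure components. Its proof adapts Clifford theory~\cite{Clifford}, in the language of graded algebras~\cite{Dade}. Centrality is what allows us to cut the algebra by projections on both sides without disturbing the Gram matrix.

\begin{lem}\label{lem:hom}
Let $L$ be a twist on a coset $S\subseteq G$, and let $\phi\colon G\to H$ be a homomorphism. There are finitely many cosets $S_z\subseteq H$, twists $L^z$ on them, and a unitary $F\colon\C^S\to\bigoplus_z\C^{S_z}$ with the following properties.
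\begin{enumerate}
\item[(a)] For each $h$, $F$ maps $\spn\{\ket{s}:\phi(s)=h\}$ onto $\spn\{\ket{z,h}:h\in S_z\}$.
\item[(b)] For each $Z\in\cZ(L)$, we have $FZF^\dagger=\bigoplus_zZ_z$ with $Z_z\in\cZ(L^z)$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $S=Ka$, $N=K\cap\ker\phi$, $Q=\phi(K)$, and $\cA=\cA(L)$. Give $\cA$ the inner product $\Tr(X^\dagger Y)/|K|$. The map $X\mapsto X\ket{a}$ identifies $\cA$ unitarily with $\C^S$, and under this identification $\cA$ acts by left multiplication.

For $q\in Q$, put $\cA_q=\spn\{L_k:\phi(k)=q\}$. This subspace corresponds to the fiber over $q\phi(a)$. We have $\cA_q\cA_{q'}\subseteq\cA_{qq'}$ and $\cA_q^\dagger=\cA_{q^{-1}}$. In particular, $\cB=\cA_1$ is a unital $*$-subalgebra, and $\cA_q=\cB L_k$ whenever $\phi(k)=q$. Conjugation by $L_k$ is an automorphism of $\cB$, and it is inner for $k\in N$. Hence $Q$ acts on the simple summands of $\cB$.

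Write $\mI=\sum_if_i$ with mutually orthogonal minimal projections $f_i$ of $\cB$, and let $\sigma(i)$ be the simple summand containing $f_i$. For minimal projections $f,f'$, the space $f\cB f'$ is one-dimensional if they lie in the same summand, and it is zero otherwise. Since $f_i\cA_qf_j=f_i\cB\,(L_kf_jL_k^\dagger)\,L_k$, we obtain
\begin{equation}\label{eq:lines}
\dim f_i\cA_qf_j=\mathbf 1\{\sigma(i)=q\cdot\sigma(j)\}.
\end{equation}
The spaces $f_i\cA_qf_j$ are mutually orthogonal, and for fixed $q$ they sum to $\cA_q$.

Let $z=(i,j)$ range over the pairs for which $\sigma(i)$ and $\sigma(j)$ lie in the same orbit, and set
\[
S_z=\{q\phi(a):q\in Q,\ q\cdot\sigma(j)=\sigma(i)\}.
\]
This is a coset of the stabilizer $Q_i$ of $\sigma(i)$. Choose a unit vector in each nonzero space $f_i\cA_qf_j$, and let $F$ send it to $\ket{z,q\phi(a)}$. Then $F$ is unitary, satisfies (a), and identifies $f_i\cA f_j$ with $\C^{S_z}$.

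For $t\in Q_i$, choose a nonzero $u_t\in f_i\cA_tf_i$. Since $u_t^\dagger u_t\in f_i\cB f_i=\C f_i$, we may scale it so that $u_t^\dagger u_t=f_i$. Left multiplication by $u_t$ is then a unitary on $f_i\cA f_j$, and it maps the line indexed by $q$ to the line indexed by $tq$. By~\eqref{eq:lines}, $u_tu_{t'}\propto u_{tt'}$. These unitaries therefore form a twist $L^z$ on $S_z$.

Finally, an element $Z\in\cZ(L)$ commutes with $f_i$, so it preserves $f_i\cA f_j$ and acts there as left multiplication by $f_iZf_i$. This element lies in $f_i\cA f_i=\spn\{u_t\}$ and commutes with every $u_t$, which proves (b).
\end{proof}

Apply the lemma to the Gram matrix $\Gamma$ of a twisted central PSC, and write $F\Gamma F^\dagger=\bigoplus_z\Gamma_z$. The induced channel $h\mapsto\sqrt\Gamma P_h\sqrt\Gamma/|N|$ is carried by $F$ to
\[
h\longmapsto\frac1{|N|}\bigoplus_z\mathbf 1\{h\in S_z\}\sqrt{\Gamma_z}\ketbra{h}\sqrt{\Gamma_z},
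\]
which belongs to $\cM(H)$. Its eigen lists are obtained by conditioning.

\begin{lem}\label{lem:weights}
In this setting, the restriction of each $\pi$ to $\cB$ involves exactly one $Q$-orbit $O$ of simple summands. We say that $\pi$ lies over $O$. Put $p_O=\sum_{\pi\text{ over }O}\mu_\pi$, and let $d_O$ be the matrix size of the summands in $O$. A herald $z=(i,j)$ with $\sigma(i)\in O$ has weight and, if $p_O>0$, normalized eigen list
\[
w_z=\frac{p_O}{|O|\,d_O^2},\qquad\mu^z_\pi=\frac{\mu_\pi}{p_O}\quad(\pi\text{ over }O).
\]
\end{lem}
\begin{proof}
The sum of the minimal central projections of $\cB$ over an orbit is central in $\cA$, so $\pi$ lies over a single orbit. By conjugation, the rank $m_\pi$ of $\pi(f_i)$ is the same for all $i$ with $\sigma(i)\in O$. Hence $d_\pi=|O|d_Om_\pi$.

The algebra $\cA(L^z)\cong f_i\cA f_i$ has one summand of size $m_\pi$ for each $\pi$ over $O$, and $\Gamma_z$ has eigenvalue $\lambda_\pi$ on it. This summand contributes $m_\pi^2\lambda_\pi/(|N||Q_i|)$ to each diagonal entry of $\Gamma_z/|N|$. Since $|K|=|N||Q_i||O|$, the contribution equals $\mu_\pi/(|O|d_O^2)$. Summing over $\pi$ gives $w_z$, and normalizing gives $\mu^z$.
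\end{proof}

\subsection{Quantum Message Passing for General Group Factors}
\begin{lem}\label{lem:local}
Let $B\subseteq G_0\times\cdots\times G_r$ be a coset, and let $\Gamma_i$ be central on $S_i\subseteq G_i$ for $1\le i\le r$. Suppose that $B'=B\cap(G_0\times S_1\times\cdots\times S_r)$ is nonempty, and define $X$ on $\C^{B'}$ by $X\ket{b}=\bigotimes_{i=1}^r\sqrt{\Gamma_i}\ket{b_i}$. Then there are central matrices $\Gamma_z$ on cosets $S_z\subseteq G_0$, a unitary $F\colon\C^{B'}\to\bigoplus_z\C^{S_z}$, and an isometry $U$ on the range of $X$, such that
\[
UX=\Big(\bigoplus_z\sqrt{\Gamma_z}\Big)F.
\]
The unitary $F$ preserves the value of $b_0$ in the sense of Lemma~\ref{lem:hom}(a). Both $F$ and the outgoing cosets and twists depend only on $B$ and the incoming cosets and twists.
\end{lem}
\begin{proof}
The matrix $X^\dagger X$ is the principal submatrix of $\mJ\otimes\Gamma_1\otimes\cdots\otimes\Gamma_r$ on $B'$, so it is central by Lemma~\ref{lem:restrict}. Lemma~\ref{lem:hom}, applied to the projection onto $G_0$, gives $FX^\dagger XF^\dagger=\bigoplus_z\Gamma_z$. The columns of $X$ and of $(\bigoplus_z\sqrt{\Gamma_z})F$ thus have the same Gram matrix, which yields $U$.
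\end{proof}

\subsection{Closure of Quantum Message Passing on Tree Factor Graphs}
We first compose the local rules while keeping track of all phases. This stronger form will also give the decoder.

\begin{lem}\label{lem:coherent}
Suppose that every leaf carries a twisted central PSC in canonical form. For a directed edge $e$, define $\Psi_e$ on $\C^{C_e}$ by $\Psi_e\ket{c}=\bigotimes_\ell\ket{\psi^\ell_{c_\ell}}$. Composing the maps of Lemma~\ref{lem:local} gives central matrices $\Gamma_y$ on cosets $S_y\subseteq G_e$, a unitary $F_e\colon\C^{C_e}\to\bigoplus_y\C^{S_y}$ that preserves the value of $c_e$, and an isometry $V_e$ on the range of $\Psi_e$, such that
\begin{equation}\label{eq:coherent}
V_e\Psi_e=\Big(\bigoplus_y\sqrt{\Gamma_y}\Big)F_e.
\end{equation}
\end{lem}
\begin{proof}
For an edge leaving a leaf, take one herald and $V_e=F_e=\mI$. Otherwise, let $e$ leave a factor $B$ whose other edges are $e_1,\dots,e_r$, and assume the claim for these edges.

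An element of $C_e$ is a tuple $(g,c_1,\dots,c_r)$, with $c_i\in C_{e_i}$, whose values on $e,e_1,\dots,e_r$ lie in $B$. For a tuple $y=(y_1,\dots,y_r)$ of incoming heralds, put $B_y=B\cap(G_e\times S_{y_1}\times\cdots\times S_{y_r})$. We omit the tuples for which $B_y$ is empty. Each $F_{e_i}$ preserves the value on $e_i$, so $\mI\otimes\bigotimes_iF_{e_i}$ restricts to a unitary
\[
F'\colon\C^{C_e}\to\bigoplus_y\C^{B_y}
\]
that preserves the value on $e$. By the induction hypothesis,
\begin{equation}\label{eq:step}
\Big(\bigotimes_iV_{e_i}\Big)\Psi_e=\Big(\bigoplus_yX_y\Big)F',\qquad X_y\ket{b}=\bigotimes_i\sqrt{\Gamma_{y_i}}\ket{b_i}.
\end{equation}
Lemma~\ref{lem:local} gives $U_yX_y=(\bigoplus_z\sqrt{\Gamma_{y,z}})F_y$ for each $y$. Then
\[
V_e=\Big(\bigoplus_yU_y\Big)\bigotimes_iV_{e_i},\qquad F_e=\Big(\bigoplus_yF_y\Big)F'
\]
satisfy~\eqref{eq:coherent}, with the pairs $(y,z)$ as heralds.
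\end{proof}

\begin{theorem}[Closure on trees over arbitrary finite groups]\label{thm:closure}
Consider a tree factor graph whose alphabets are arbitrary finite groups and whose factors are group factors. Suppose that each leaf channel belongs to the class $\cM$ of its alphabet, as is the case for central PSCs. Then $W_e\in\cM(G_e)$ for every directed edge $e$. In particular, the local rules compress every message, without loss, to a classical herald and a quantum register of dimension $|G_e|$.
\end{theorem}
\begin{proof}
Put each leaf channel in the form~\eqref{eq:mixture}, with canonical components. Let $x$ be a tuple of heralds for the leaves behind $e$, and let $w_x$ be the product of their weights. Let $C_e^x\subseteq C_e$ consist of the assignments whose leaf values lie in the cosets selected by $x$, and omit $x$ if this set is empty. Let $\Psi_e^x$ be the map of Lemma~\ref{lem:coherent} for the selected components, and let $P^x_g$ project onto the assignments in $C_e^x$ with $c_e=g$. Equation~\eqref{eq:message} becomes
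\[
W_e(g)=\bigoplus_x\frac{w_x}{m_e}\,\Psi_e^xP^x_g(\Psi_e^x)^\dagger.
\]
By Lemma~\ref{lem:coherent}, the isometry $\bigoplus_xV_e^x$ carries this state to
\[
\bigoplus_{x,y}\frac{w_x}{m_e}\,\mathbf 1\{g\in S_{x,y}\}\sqrt{\Gamma_{x,y}}\ketbra{g}\sqrt{\Gamma_{x,y}}.
\]
Each $\Gamma_{x,y}$ has constant diagonal. Dropping the zero matrices and scaling the others to unit diagonal gives the form~\eqref{eq:mixture}.
\end{proof}

To recover the theorem of~\cite{MP}, suppose that $K$ is abelian and $L$ is plain in Lemma~\ref{lem:hom}. Then $\cA$ is commutative and $Q$ acts trivially, so only pairs $i=j$ occur and $S_z=\phi(S)$. Dividing each $u_t$ by its value under a fixed character of $f_i\cA f_i$ gives $u_tu_{t'}=u_{tt'}$. In the basis obtained by normalizing these $u_t$, the twist $L^z$ is plain. Lemma~\ref{lem:restrict} also preserves plain twists. By induction, in the setting of~\cite{MP}, every component is a covariant PSC on the whole input alphabet of the message, and the herald is independent of the input.

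\section{Applications to Decoding}\label{sec:decoding}

Consider a tree factor graph with at least one factor, whose factors are group factors and whose leaves carry twisted central PSCs in canonical form. This covers group codes given by a trellis or by a cycle-free Tanner graph with group constraints. Let $c$ be uniform on the set $C$ of all valid assignments. The receiver holds $\Psi\ket{c}=\bigotimes_\ell\ket{\psi^\ell_{c_\ell}}$.

For a homomorphism $\phi$ on $\prod_eG_e$, let $P^*(\phi)$ be the largest probability of guessing $\phi(c)$ with any measurement. Projection onto one edge gives symbol decoding, and projection onto the leaf edges gives block decoding.

\subsection{Optimal Decoding in Two Passes}
Attach a root edge with trivial alphabet to any factor, and let $V$ and $F$ be the maps of Lemma~\ref{lem:coherent} for this edge. The map $V$ is one pass from the leaves to the root, and $F^\dagger$ is one pass back.

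\begin{theorem}\label{thm:decoder}
Apply $F^\dagger V$ to the received state and measure in the basis $\{\ket{\hat c}\}_{\hat c\in C}$. Then $\Pr[\phi(\hat c)=\phi(c)]=P^*(\phi)$ for every homomorphism $\phi$.
\end{theorem}
\begin{proof}
By~\eqref{eq:coherent}, the matrix $F^\dagger V\Psi=F^\dagger(\bigoplus_y\sqrt{\Gamma_y})F$ is positive semidefinite. Its columns have Gram matrix $\Gamma=\Psi^\dagger\Psi$, so it equals $\sqrt\Gamma$. The matrix $\Gamma$ is the principal submatrix on $C$ of a tensor product of leaf Gram matrices and all-one matrices. It is central by Lemma~\ref{lem:restrict}, and Lemma~\ref{lem:pgm} applies.
\end{proof}

The block decoders of~\cite{PR22,PR25} run and reverse a message-passing circuit for each decoded bit. Here the return pass uses $F^\dagger$ in place of $V^\dagger$ and produces all symbols at once.

\subsection{Circuit Size and Depth}
The number of heralds can be exponential in the size of the tree. As in~\cite{PR22,PR25}, we avoid enumerating them by carrying a finite-precision description of the current component in an extra register. Our circuits use arbitrary one- and two-qubit gates, with no restriction on connectivity.

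\begin{theorem}\label{thm:circuit}
In the setting of this section, suppose that the tree has $n$ vertices and that all degrees and alphabet sizes are at most $M$. For each $\delta\in(0,1)$, there is a circuit of size $n\operatorname{polylog}(n/\delta)$ and depth $\operatorname{polylog}(n/\delta)$ whose output satisfies $\Pr[\phi(\hat c)=\phi(c)]\ge P^*(\phi)-\delta$ for every homomorphism $\phi$. The implied constants depend only on $M$.
\end{theorem}
\begin{proof}
\emph{Step 1: balancing.} We use a standard separator construction, as in~\cite{Bod}. For a connected set $\Lambda$ of factors, let $\partial\Lambda$ be the set of edges joining it to other factors. Start with the set of all factors, remove a vertex $v$, and recurse on the components $\Lambda_i$ of $\Lambda-v$.

If $|\partial\Lambda|\le2$, take $v$ to be a centroid. Then $|\Lambda_i|\le|\Lambda|/2$ and $|\partial\Lambda_i|\le3$. If $|\partial\Lambda|=3$, take $v$ to be the median of the three endpoints in $\Lambda$ of the boundary edges. Then $|\partial\Lambda_i|\le2$. The recursion therefore has depth $O(\log n)$.

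In the new tree, $v$ has one outgoing edge carrying the tuple of variables on $\partial\Lambda$, one incoming edge for each $\partial\Lambda_i$, and its original leaves. Its constraint says that copies of a variable agree and that the original constraint at $v$ holds. This is a group factor. The copies of each variable form a connected part of the new tree, so valid assignments correspond bijectively and have the same leaf values. We may thus assume that the tree has depth $O(\log n)$, bounded degrees and alphabets, and a trivial root alphabet.

\emph{Step 2: the circuit.} For each coset, fix a finite list of twists representing all twists up to rescaling and diagonal unitaries. Absorbing these unitaries into the leaves and the local maps $F$, we may assume that only listed twists occur on edges. Each factor then has a bounded table of maps $F$, which we build into the circuit.

A \emph{descriptor} consists of a coset, a listed twist $L$, and one positive $\beta$-bit number for each minimal central projection of $\cA(L)$. It names the positive matrix $A\in\cZ(L)$ whose eigenvalues are proportional to these numbers and whose columns have unit norm. This normalization is possible because $A^2$ has constant diagonal. Let $\eps=\delta^2/(16n)$ and $\beta=O(\log(1/\eps))$. Each leaf receives a descriptor with $\|\sqrt{\Gamma_\ell}-A\|\le\eps$.

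At a factor, let the incoming descriptors name $A_1,\dots,A_r$. Apply Lemma~\ref{lem:local} with $\Gamma_i=A_i^2$, so that $X$ has unit columns. Put $R_z=\sqrt{\Gamma_z}$, and let $\tau_z$ be the common norm of its columns. From the incoming descriptors, one can compute a unitary $\tilde U$ and descriptors $A_z$ with
\begin{equation}\label{eq:round}
\Big\|\tilde UX-\Big(\bigoplus_zR_z\Big)F\Big\|\le\eps,\qquad\|R_z-\tau_zA_z\|\le\eps,
\end{equation}
using $\operatorname{poly}(\beta)$ bit operations.

Indeed, the matrices have bounded size and norm, and only absolute accuracy is required. A standard method, such as Jacobi iteration~\cite{GVL}, finds a singular value decomposition of a matrix within $\eps'$ of $X$ in $\operatorname{polylog}(1/\eps')$ bit operations. This perturbation changes $\sqrt{X^\dagger X}$ by $O(\sqrt{\eps'})$. Taking $\eps'$ to be a small multiple of $\eps^2$ gives $\tilde U$ and positive approximations $\tilde R_z\in\cZ(L^z)$ of $R_z$. If $A_z$ is $\tilde R_z$ scaled to unit columns, then $\|R_z-\tau_zA_z\|\le(1+\sqrt{|S_z|})\|R_z-\tilde R_z\|$, however small $\tau_z$ is.

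Give each edge a symbol register and a descriptor register, and give each factor a register for $z$. Both $\tilde U$ and $F$ extend to unitaries on the incident symbol registers and the $z$-register, with unused registers blank. The circuit $\tilde V$ visits the factors from the leaves to the root. At each factor, it does the following, controlled by the incoming descriptors.
\begin{enumerate}
\item It computes the angles of a decomposition of $\tilde U$ into elementary rotations, applies these rotations, and erases the angles.
\item It reversibly computes the outgoing descriptor $A_z$ from $z$.
\end{enumerate}
On invalid register values it does nothing.

Now consider the same circuit with the local $F$ in place of $\tilde U$. On input $\ket{c}$, it implements the global unitary $F$ of Lemma~\ref{lem:coherent}, where the descriptors, being functions of the heralds, are counted as part of the label $y$. The decoder is $\tilde V$, followed by the inverse of this second circuit and a measurement of the symbol registers. Each factor costs $\operatorname{poly}(\beta)$ gates, and factors at the same depth act in parallel. This gives the stated size and depth.

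\emph{Step 3: local errors add.} Define numbers $t_y\ge0$ by $t_y=1$ at the leaves and $t_{(y,z)}=\tau_{y,z}\prod_it_{y_i}$ at the factors. Put $Y_e=(\bigoplus_yt_yA_y)F_e$. Let $P_g$ project onto $\C^{C_e(g)}$, and let $n_e$ be the number of vertices behind $e$. We claim that, for every nonempty fiber,
\begin{equation}\label{eq:error}
\|Y_eP_g\|_2^2=m_e,\qquad\|(\tilde V_e\Psi_e-Y_e)P_g\|_2\le2n_e\eps\sqrt{m_e}.
\end{equation}
This holds at the leaves.

At a factor, let $c$ be uniform on $C_e(g)$. Given the values on the incident edges, the assignments $c_i$ to the incoming subtrees are independent and uniform on their fibers. Replace the vectors $\tilde V_{e_i}\Psi_{e_i}\ket{c_i}$ by $Y_{e_i}\ket{c_i}$ one at a time. In each replacement, the other tensor factors have mean squared norm one. The root mean square of the total change is therefore at most $2\eps\sum_in_{e_i}$.

As in~\eqref{eq:step}, the resulting map is $(\bigoplus_yt_yX_y)F'$, where $t_y=\prod_it_{y_i}$. Its columns have mean squared norm one on $C_e(g)$. Each $X_y$ has unit columns and $F'$ preserves the value on $e$, so
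\begin{equation}\label{eq:mass}
\sum_yt_y^2\,\big|\{b\in B_y:b_0=g\}\big|=m_e.
\end{equation}
By~\eqref{eq:round}, replacing $\tilde U_yX_y$ by $(\bigoplus_z\tau_{y,z}A_{y,z})F_y$ changes each column by at most $2\eps$. By~\eqref{eq:mass}, this adds at most $2\eps\sqrt{m_e}$ to the error, which proves the second part of~\eqref{eq:error}.

For the first part, $\tau_{y,z}A_{y,z}$ and $R_{y,z}$ have the same column norms, and $F_y$ preserves the value of $b_0$. Hence $(\bigoplus_z\tau_{y,z}A_{y,z})F_y$ and $X_y$ have the same Hilbert--Schmidt norm on the fiber $b_0=g$. Equation~\eqref{eq:mass} then gives $\|Y_eP_g\|_2^2=m_e$.

\emph{Step 4: the output.} The root has a single fiber. Put $\Phi=F^\dagger\tilde V\Psi$ and $\hat A=F^\dagger(\bigoplus_yt_yA_y)F$, where $F^\dagger$ is the inverse circuit. Then $\hat A$ is positive semidefinite on $\C^C$, $\Phi^\dagger\Phi=\Gamma$, and
\[
\|\Phi\|_2=\|\hat A\|_2=\sqrt{|C|},\qquad\|\Phi-\hat A\|_2\le2n\eps\sqrt{|C|}.
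\]
The Powers--St{\o}rmer inequality~\cite{PS} states that $\|A-A'\|_2^2\le\|A^2-A'^2\|_1$ for $A,A'\ge0$. With the Cauchy--Schwarz inequality, it gives
\[
\|\sqrt\Gamma-\hat A\|_2^2\le\|\Phi^\dagger\Phi-\hat A^2\|_1\le4n\eps|C|.
\]
Thus $\|\Phi-\sqrt\Gamma\|_2/\sqrt{|C|}\le2n\eps+2\sqrt{n\eps}\le\delta$. The left side is the distance between the unit vectors $|C|^{-1/2}\sum_c\ket{c}\otimes\Phi\ket{c}$ and $|C|^{-1/2}\sum_c\ket{c}\otimes\sqrt\Gamma\ket{c}$. The law of $(c,\hat c)$ is therefore within total variation distance $\delta$ of its law in Theorem~\ref{thm:decoder}.
\end{proof}

\section{Limits of Closure}\label{sec:limits}

Theorem~\ref{thm:closure} excludes the non-abelian check factor and general covariant PSCs. We now show that no other choice of exact messages of bounded quantum dimension can accommodate them.

\begin{defn}
The \emph{quantum dimension} $\qdimn(W)$ is the least $d$ for which there are quantum channels $\mathcal E$ and $\mathcal D$ with $\mathcal D(\mathcal E(W(x)))=W(x)$ for all $x$, where $\mathcal E$ outputs a $d$-dimensional quantum register and a finite classical register.
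\end{defn}

Any heralded mixture of PSCs on $G$, and any channel in $\cM(G)$, has quantum dimension at most $|G|$. The bounds below concern exact recovery, and the leaf channels used to prove them vary from leaf to leaf. We make no claim about approximate compression.

\subsection{A Criterion for Exponential Dimension}
We use the Koashi--Imoto theorem~\cite{KI}, in the form given in~\cite{HJPW}. For any finite family of states $W(x)$, the span of their supports decomposes as $\bigoplus_j\mathcal H_j\otimes\mathcal K_j$ so that
\begin{itemize}
\item $W(x)=\bigoplus_j\rho_{j,x}\otimes\omega_j$, with $\rho_{j,x}\ge0$ and with states $\omega_j$ independent of $x$;
\item on this span, the Kraus operators of any channel that fixes every $W(x)$ have the form $\bigoplus_j\mI_{\mathcal H_j}\otimes T_j$.
\end{itemize}
The channel $\mathcal D\circ\mathcal E$ has Kraus operators of rank at most $d$, and for each $j$ one of them has $T_j\neq0$. Hence $\dim\mathcal H_j\le d$. Diagonalizing the $\omega_j$ shows that the outputs of $W$ are simultaneously block diagonal, with blocks of size at most $\qdimn(W)$.

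Suppose that $W(x)\propto X_xX_x^\dagger$, and fix an input $o$. The \emph{loop product} of a sequence $x_1,\dots,x_l$ of inputs, with $l\ge0$, is
\[
X_o^\dagger(X_{x_1}X_{x_1}^\dagger)\cdots(X_{x_l}X_{x_l}^\dagger)X_o.
\]

\begin{lem}\label{lem:growth}
For small $\eps>0$, let $W_\eps$ be channels on a common alphabet, with factorizations as above. Suppose that two fixed sequences have loop products proportional to matrices $A_\eps$ and $A'_\eps$ of fixed size. Assume that both matrices tend to $\mI$ as $\eps\to0$, that $A_\eps$ is normal, and that $A_\eps A'_\eps\ne A'_\eps A_\eps$. Then for every $n$ there are $\eps_1,\dots,\eps_n$ with
\[
\qdimn(W_{\eps_1}\vnop\cdots\vnop W_{\eps_n})\ge2^n.
\]
\end{lem}
\begin{proof}
Write $A_i=A_{\eps_i}$ and $A'_i=A'_{\eps_i}$. Choose the $\eps_i$ successively so that $\|A_i-\mI\|<1$, $\|A'_i-\mI\|<1$, and distinct tuples in $\prod_i\operatorname{spec}(A_i)$ have distinct products. This is possible because all eigenvalue ratios of $A_\eps$ tend to $1$, so they eventually avoid the finitely many ratios of distinct earlier products.

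Since $A_i$ and $A'_i$ do not commute, $A_i$ has distinct spectral projections $P_{i,0},P_{i,1}$ with $P_{i,1}A'_iP_{i,0}\ne0$. Put $A=\bigotimes_iA_i$ and $A'=\bigotimes_iA'_i$. For $s\in\{0,1\}^n$, the matrix $\bigotimes_iP_{i,s_i}$ is a spectral projection of the invertible normal matrix $A$. Hence the algebra generated by $A$ and $A'$ contains
\[
Y_s=\bigotimes_iP_{i,s_i}A'_iP_{i,0}.
\]
These matrices have mutually orthogonal ranges, and $Y_{1\cdots1}\neq0$. Moreover, $P_{i,0}A'_iP_{i,0}$ is invertible on the range of $P_{i,0}$. It follows that $Y_{1\cdots1}$ is a left multiple of each $Y_s$, so $\ker Y_s\subseteq\ker Y_{1\cdots1}$.

Factor the combined channel $W$ by taking tensor products of the given factorizations. Then $A$ and $A'$ are proportional to loop products of $W$. The map $X_o$ is injective because $A$ is invertible, so $X_o=(X_oX_o^\dagger)^{1/2}U$ for an isometry $U$ onto the range of $X_o$. Both $UAU^\dagger$ and $UA'U^\dagger$ lie in the algebra generated by the outputs of $W$, and so does each $UY_sU^\dagger$.

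These operators therefore preserve blocks of size at most $\qdimn(W)$. Choose $v$ in one block with $UY_{1\cdots1}U^\dagger v\ne0$. The $2^n$ vectors $UY_sU^\dagger v$ are nonzero, mutually orthogonal, and contained in that block.
\end{proof}

\subsection{The Non-Abelian Check Factor}
The check factor induces the channel $(W\cnop W')(h)=|G|^{-1}\sum_gW(g)\otimes W'(g^{-1}h)$.

\begin{theorem}\label{thm:check}
For every non-abelian group $G$ and every $n$, there are central PSCs $W_0,\dots,W_n$ on $G$ such that
\[
\qdimn\big((W_1\cnop W_0)\vnop\cdots\vnop(W_n\cnop W_0)\big)\ge2^n.
\]
Consequently, heralded mixtures of covariant PSCs on $G$ are closed under check and equality factors if and only if $G$ is abelian.
\end{theorem}
\begin{proof}
For $0<\eps<1$, let $\psi^\eps$ be the central PSC with Gram matrix $(1-\eps)\mI+\eps\mJ$. The check combination of $\psi^\eps$ and $\psi^{1/2}$ has outputs $X_hX_h^\dagger/|G|$, where $X_h\ket{g}=\ket{\psi^\eps_g}\otimes\ket*{\psi^{1/2}_{g^{-1}h}}$.

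Let $u=hh'^{-1}\neq1$. The $(g,g')$ entry of $X_h^\dagger X_{h'}$ is $1/2$ if $g=g'$, is $\eps$ if $g=ug'$, and is $\eps/2$ otherwise. With $L$ the plain twist, this says that
\[
2X_h^\dagger X_{h'}=\Theta_u:=(1-\eps)\mI+\eps\mJ+\eps L_u.
\]
Take $o=1$ and $m=|G|$. The loop product of the sequence $u^{-1},u^{-2},\dots,u^{-(m-1)}$ is then $2^{-m}\Theta_u^m$.

The matrix $\Theta_u$ is normal and tends to $\mI$. Since $z\mapsto z^m$ is injective near $1$, the matrix $\Theta_u$ is a polynomial in $\Theta_u^m$ for small $\eps$. If $uv\ne vu$, then $[\Theta_u,\Theta_v]=\eps^2[L_u,L_v]\ne0$, so $\Theta_u^m$ and $\Theta_v^m$ do not commute. Lemma~\ref{lem:growth} gives the bound.

For the last assertion, take $2^n>|G|$ when $G$ is non-abelian. The abelian case is the theorem of~\cite{MP}.
\end{proof}

\subsection{Maximality of the Central Class}
Call a family $\cP=\{\cP(G)\}_G$ of Gram functions of covariant PSCs, indexed by all finite groups, \emph{stable} if
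\begin{itemize}
\item each $\cP(G)$ is convex and closed under pointwise products;
\item $\gamma\circ\phi\in\cP(H)$ whenever $\gamma\in\cP(G)$ and $\phi\colon H\to G$ is a homomorphism.
\end{itemize}
Pointwise products describe equality factors, and the pullbacks $\gamma\circ\phi$ describe homomorphism factors traversed backward. The central PSCs form a stable family, as do all covariant PSCs.

\begin{theorem}\label{thm:maximal}
Let $\cP$ be a stable family that contains all central PSCs and at least one non-central PSC. Then there is a finite group $H$ with the following property. For every $n$, some tree with $n$ leaf channels in $\cP(H\times\Z_2)$, using only marginalization and equality factors, produces a binary-input message of quantum dimension at least $2^n$.
\end{theorem}
\begin{proof}
Let $\cS(G)$ be the complex span of $\cP(G)$. It is an algebra under pointwise multiplication. It contains all class functions, since normalized irreducible characters are Gram functions. Hence $\cS(G)$ consists of the functions that are constant on the cells of some partition refining the conjugacy classes. These spaces are closed under pullbacks, so conjugation permutes the cells.

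We first show that some $\cS(H)$ contains two functions that do not commute under convolution. Suppose, for a contradiction, that none does.

\emph{Step 1: a smallest non-central example.} Let $G$ have least order among the groups for which $\cS(G)$ contains a function that is not a class function. Choose $k\in G$ whose cell $D$ is smaller than its conjugacy class, and let
\[
R=\{x\in G:xDx^{-1}=D\}=\{x\in G:xkx^{-1}\in D\}.
\]
Then $R$ is a proper subgroup containing $k$, and $D$ is the $R$-conjugacy class of $k$. If $R'$ is any proper subgroup containing $k$, minimality implies that the restriction of $\mathbf 1_D$ to $R'$ is a class function. Hence $R'\subseteq R$. In particular, $R$ is a maximal subgroup.

\emph{Step 2: $R$ is normal.} This step uses a familiar argument about subgroups that permute with their conjugates~\cite{Foguel}. Let $E\subseteq R$ be the subgroup generated by $D$. The convolution powers of $\frac12(\mathbf 1_{\{1\}}+\mathbf 1_D/|D|)\in\cS(G)$ converge to the uniform distribution on $E$. The same holds after conjugating by any $x\in G$. By our supposition, the uniform distributions on $E$ and $xEx^{-1}$ therefore commute. Comparing supports shows that $E\cdot xEx^{-1}$ is a subgroup.

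This subgroup is proper. Otherwise $x^{-1}=axbx^{-1}$ for some $a,b\in E$, which gives $x\in E$ and $G=E$. By Step 1, the subgroup lies in $R$, so $xkx^{-1}\in R$. Thus the proper subgroup $x^{-1}Rx$ contains $k$, and it too lies in $R$. So $R$ is normal. Being maximal, it is the kernel of a surjective homomorphism $\theta\colon G\to\Z_p$ for some prime $p$.

\emph{Step 3: a central extension.} Let $H=G\times G\times\Z_p$ as a set, with the group law
\[
(a,b,s)(a',b',s')=\big(aa',\,bb',\,s+s'+\theta(a)\theta(b')\big).
\]
Fix $x$ with $\theta(x)=1$, and let $x^G$ be its conjugacy class. Let $D_1$ be the set of conjugates of $(x,k,0)$ whose second coordinate lies in $D$. Let $D_2$ be the set of conjugates of $(k,x,0)$ whose first coordinate lies in $D$. Each indicator $\mathbf 1_{D_i}$ is a class function times a pullback of $\mathbf 1_D$, so it lies in $\cS(H)$.

The elements that conjugate $(x,k,0)$ into $D_1$ form the subgroup $G\times R\times\Z_p$, on which the law is that of the direct product. The same holds for $D_2$ and $R\times G\times\Z_p$. Hence
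\[
D_1=x^G\times D\times\{0\},\qquad D_2=D\times x^G\times\{0\}.
\]
Every element of $D_1D_2$ has third coordinate $1$, while every element of $D_2D_1$ has third coordinate $0$. So $\mathbf 1_{D_1}$ and $\mathbf 1_{D_2}$ do not commute under convolution, which is the desired contradiction.

\emph{Step 4: the tree.} By bilinearity, there are now a group $H$ and $\gamma_1,\gamma_2\in\cP(H)$ that do not commute under convolution. Equivalently, their Gram matrices $\Gamma_1,\Gamma_2$ do not commute. For $a\in\{0,1\}$, put
\[
\gamma_\eps(h,a)=(1-\eps)\,2^{-a}\mathbf 1\{h=1\}+\frac\eps2\gamma_1(h)+\frac\eps2(-1)^a\gamma_2(h).
\]
The functions $2^{-a}\mathbf 1\{h=1\}$ and $(-1)^a$ are central Gram functions on $H\times\Z_2$, so stability gives $\gamma_\eps\in\cP(H\times\Z_2)$.

Marginalizing $h$ gives the channel $a\mapsto X_aX_a^\dagger/|H|$, where $X_a\ket{h}=\ket{\psi_{(h,a)}}$. Here
\[
X_0^\dagger X_0=(1-\eps)\mI+\frac\eps2(\Gamma_1+\Gamma_2),\qquad2X_0^\dagger X_1=(1-\eps)\mI+\eps(\Gamma_1-\Gamma_2).
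\]
These Hermitian matrices tend to $\mI$, and their commutator is $-\eps^2[\Gamma_1,\Gamma_2]\ne0$. For small $\eps$, the second is positive definite, and hence a polynomial in its square. Lemma~\ref{lem:growth} therefore applies with $A_\eps=X_0^\dagger X_0$ and $A'_\eps=4X_0^\dagger X_1X_1^\dagger X_0$.
\end{proof}

Theorems~\ref{thm:closure} and~\ref{thm:maximal} together give a dichotomy. Among the stable families that contain the central PSCs, the central family is the only one whose messages, on all trees of group factors, have quantum dimension bounded in terms of the edge alphabet.

\appendix
\section{Example of a Herald That Reveals a Coset}
Let $\phi\colon S_4\to S_3$ be the quotient by the Klein four-group $N$. Take a central PSC on $S_4$ with normalized eigen list $(\mu_1,\mu_{1'},\mu_2,\mu_3,\mu_{3'})$, where the indices give the dimensions of the irreducible representations. The characters of $N$ form two orbits.

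The trivial character lies under $1,1',2$. It gives a central PSC on $S_3$ whose normalized eigen list is proportional to $(\mu_1,\mu_{1'},\mu_2)$.

The three nontrivial characters lie under $3,3'$, and their stabilizers are the three non-normal subgroups of order two in $S_3$. They give nine heralds, one for each coset of these subgroups. Each has weight $(\mu_3+\mu_{3'})/3$ and leaves a binary PSC whose normalized eigen list is proportional to $(\mu_3,\mu_{3'})$. Hence
\[
P_{\rm suc}=\frac16\big(\sqrt{\mu_1}+\sqrt{\mu_{1'}}+2\sqrt{\mu_2}\big)^2+\frac12\big(\sqrt{\mu_3}+\sqrt{\mu_{3'}}\big)^2.
\]

\section{Example of a Nontrivial Twist}
Let $\pi$ be a two-dimensional irreducible representation of $\mathrm{SL}_2(\mathbb F_5)$, and put $\ket{\psi_g}=(\pi(g)\otimes\mI)(\ket{00}+\ket{11})/\sqrt2$. This PSC is central. Since $\ket{\psi_{-g}}=-\ket{\psi_g}$, the quotient map $g\mapsto\bar g$ onto $A_5$ induces a channel with pure outputs. We check that it is not a heralded mixture of covariant PSCs on $A_5$.

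Purity would force a single component, and hence a unitary representation $U$ of $A_5$ on $\C^2\otimes\C^2$ with $U_{\bar g}\ket{\psi_h}\propto\ket{\psi_{gh}}$. Every $\ket{\psi_h}$ would then be an eigenvector of $(\pi(g)^\dagger\otimes\mI)U_{\bar g}$. The eigenvalues for $h$ and $h'$ agree whenever $\Tr\pi(h^{-1}h')\ne0$, and the elements of nonzero trace generate the group. Thus $U_{\bar g}\propto\pi(g)\otimes\mI$. This would give a nontrivial two-dimensional representation of $A_5$, and none exists. Twists are therefore needed even when every leaf is a central PSC.

\end{document}
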